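# Offline Linear-Quadratic Control without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a linear-quadratic regulator can be learned from logged transitions that excite the inputs unevenly, or in some directions not at all. Our algorithm charges a separate price for departing from the logged behavior along each input direction, and solves logarithmically many semidefinite programs. It certifies stability and competes with every stabilizing gain at once, without knowing a stabilizing controller or a coverage bound. Let $d$ be the state dimension, $D_i$ the excitation of input direction $i$, and $\gamma_i$ the distance between the optimal and logged gains in that direction. In the natural parameter regime, the excess cost is $\widetilde O(\sum_i\min\{\gamma_i^2,d/D_i\})$, and we prove a matching lower bound for every excitation profile. As a consequence, the minimax rate under single-policy coverage is $n^{-1/2}$, while the same algorithm attains $1/n$ under persistent excitation. On a three-parameter example, it attains $\widetilde O(1/n)$ where both certainty equivalence and exact robust control over the confidence ellipsoid suffer $\widetilde\Omega(n^{-1/2})$.

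## 1 Introduction

We study offline learning of the linear-quadratic regulator (LQR). The learner receives $n$ transitions of an unknown linear system and must return a feedback gain with small long-run cost. Such data often come from a plant in routine operation. Its inputs are then mostly determined by an existing controller, and some actuators are probed often, some rarely and some never.

The finite-sample theory of LQR is built on *persistent excitation*: the data must determine every parameter of the system. If the parameter error is $\varepsilon$, robust synthesis has excess cost $O(\varepsilon)$ (Dean et al., 2020) and certainty equivalence has excess cost $O(\varepsilon^2)$ (Mania et al., 2019; Simchowitz and Foster, 2020). The resulting $1/n$ rate is optimal for well-excited data (Wagenmaker et al., 2021; see also Fujinami et al., 2025). A single unexcited actuator makes these bounds vacuous.

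Offline reinforcement learning suggests that much less should be needed. With bounded rewards, pessimistic methods compete at rate $n^{-1/2}$ with any single policy that the data cover (Jin et al., 2021; Zanette et al., 2021; Uehara and Sun, 2022). This leaves a basic question: *what is the best excess cost attainable from an arbitrary LQR dataset, and can it be attained efficiently?*

We answer this question up to logarithms and polynomial factors in the usual system norms. Regress the logged inputs on the logged states to obtain a gain $K_0$, and diagonalize the Gram matrix of the residuals. Along an eigendirection with eigenvalue $D_i$, the learner can copy $K_0$ and pay its squared distance $\gamma_i^2$ from the optimal gain. Alternatively, it can trust its estimate and pay about $d/D_i$. We show that the cheaper option can be matched in every direction at once, although the $\gamma_i$ are unknown and the Riccati equation couples the directions. We also show that no learner can do better.

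Our approach adds a quadratic penalty on each residual input and optimizes the penalty weights jointly with the controller. Existing robust and regularized designs instead use one confidence ellipsoid or one covariance-weighted penalty (Umenberger et al., 2019; De Persis and Tesi, 2021; van Waarde et al., 2022; Zhao et al., 2025). We prove that even exact minimization of the worst-case cost over the ellipsoid can lose a polynomial factor. Section 5 gives a closer comparison.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $G$, its $i$th row is $G_i$ and its pseudoinverse is $G^\dagger$. We set $L_G=\begin{bmatrix}I\\G\end{bmatrix}$. For a random vector $\xi$, we let $|\xi|_2=(\mathbb E\|\xi\|^2)^{1/2}$.

## 2 Preliminaries

We consider a stabilizable system
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m.$$
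The noise is i.i.d., centered and $\sigma$-sub-Gaussian, with covariance $I$. The matrix $\Theta=[A\ B]$ is unknown, but the learner knows $\sigma$ and a number $b\ge\max\{1,\|\Theta\|\}$. The cost of $z=(x,u)$ is $z^\top Mz$ for a known $M\succeq I$.

A gain $K$ is *stabilizing* if $F_K=A+BK$ has spectral radius below one. Its value matrix and stationary state covariance then solve
$$P_K=L_K^\top ML_K+F_K^\top P_KF_K,\qquad X_K=I+F_KX_KF_K^\top .$$
Its average cost is $J(K)=\operatorname{tr}P_K=\operatorname{tr}(M\Sigma_K)$, where $\Sigma_K=L_KX_KL_K^\top$. Other gains have $J(K)=\infty$. We write $K^*$, $P^*$ and $J^*$ for the optimal gain, value matrix and cost.

The dataset consists of $n$ pairs $(z_j,x_j')$ with $x'_j=\Theta z_j+\omega_j$. Each $z_j$ may depend arbitrarily on earlier data, and $\omega_j$ is independent of $z_j$ and of the past. This includes a single trajectory of any nonlinear or adaptive controller. Define
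$$\Lambda=I+\sum_j z_jz_j^\top,\qquad \widehat\Theta=\Big(\sum_jx_j'z_j^\top\Big)\Lambda^{-1},\qquad \beta=b+2\sigma\sqrt{\log\det\Lambda+4d+2\log(1/\delta)}.$$
The *coverage coefficient* of a stabilizing gain is $C_K=n\operatorname{tr}(\Lambda^{-1}\Sigma_K)$.

**Definition 2.1 (Logged gain and excitation).** The *logged gain* is $K_0=\Lambda_{ux}\Lambda_{xx}^{-1}$. The *excitations* $D_1,\dots,D_m$ and the orthogonal matrix $U$ of input directions are given by
$$\Lambda_{uu}-K_0\Lambda_{xx}K_0^\top=U\operatorname{diag}(D_i)U^\top .$$
The associated *widths* are
$$w_0=\frac{\beta}{\sqrt{\lambda_{\min}(\Lambda_{xx})}},\qquad w_i=\frac{\beta}{\sqrt{D_i}}+bw_0,\qquad W=\operatorname{diag}(w_1,\dots,w_m).$$

The logged gain need not be stabilizing. We work with the residual input $v=U^\top(u-K_0x)$, so that $z=T(x,v)$ for $T=\begin{bmatrix}I&0\\K_0&U\end{bmatrix}$. In these coordinates, set
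$$[\bar A\ \bar B]=\Theta T,\qquad[\hat A\ \hat B]=\widehat\Theta T,\qquad \bar M=T^\top MT,\qquad \Delta_A=\bar A-\hat A,\qquad\Delta_B=\bar B-\hat B.$$
Every gain can be written as $K=K_0+UG$, and we call $G$ its *deviation*. Note that $L_G^\top\bar ML_G\succeq I+K^\top K$.

**Lemma 2.2.** *With probability at least $1-\delta$,*
$$\|\Delta_A\|\le w_0,\qquad\|\Delta_BW^{-1}\|\le1,\qquad\|\bar BW^{-1}\|\le1/w_0. \tag{1}$$

The proof is in Appendix A. All our upper bounds hold deterministically on this event.

## 3 Input pricing for offline LQR

We add the penalty $\sum_iv_i^2/s_i$ to the stage cost. The variable $s_i\ge0$ measures how freely the controller may use direction $i$, and $s_i=0$ forces it to copy $K_0$ there. This freedom has a price proportional to $w_i^2$. For a *level* $\kappa\ge1$, put $\alpha=110\kappa^6$ and $S=\operatorname{diag}(s)$, and consider
$$
\begin{aligned}
\text{minimize}\quad&\operatorname{tr}P+\alpha^2\sum_{i=1}^mw_i^2s_i\\
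\text{subject to}\quad&P\succeq L_G^\top\bar ML_G+G^\top S^\dagger G+(\hat A+\hat BG)^\top P(\hat A+\hat BG),\\
&P\succ0,\qquad s\ge0,\qquad G_i=0\text{ whenever }s_i=0 .
\end{aligned}\tag{2}
$$

Substitute $Y=P^{-1}$ and $Z=GY$, as in Boyd et al. (1994). By a Schur complement, the constraints become $Y\succ0$ and
$$\begin{bmatrix}Y&N^\top\\N&\operatorname{diag}(Y,\bar M^{-1},S)\end{bmatrix}\succeq0,\qquad N=\begin{bmatrix}\hat AY+\hat BZ\\Y\\Z\\Z\end{bmatrix}.$$
Since $\operatorname{tr}Y^{-1}$ is semidefinite representable, (2) is a semidefinite program. The algorithm chooses the level by doubling.

> **Algorithm 1: Input pricing (`PRICE`)**
>
> **Input:** the dataset, $b$, $\sigma$, $\delta$.
>
> Compute $\widehat\Theta$, $K_0$, $U$ and the widths. Set $\kappa=\kappa_0:=1+\|K_0\|^2$.
>
> **while** $12\kappa w_0\le1$ **do**
> 1. Solve (2) at level $\kappa$. If it is feasible, let $(\hat P,\hat G,s)$ be a minimizer.
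> 2. If it is feasible and $\|\hat P\|\le\kappa$, **return** $\hat K=K_0+U\hat G$ and $\kappa$.
> 3. Otherwise, double $\kappa$.
>
> **return** "no certificate".

For a stabilizing gain $K$ with deviation $G$, define
$$g_i(K)=\sqrt{G_iX_KG_i^\top},\qquad\theta(K)=\max_{\|x\|\le1}\sum_iw_i|G_ix|,\qquad\kappa_K=\max\{\kappa_0,8\|P_K\|\}.$$
Thus $g_i(K)$ is the root-mean-square residual input that $K$ applies in direction $i$. Our main result is the following oracle inequality.

**Theorem 3.1.** *With probability at least $1-\delta$, both statements below hold.*

*(a) If `PRICE` returns $(\hat K,\kappa)$, then $\hat K$ is stabilizing, and for every stabilizing $K$,*
$$J(\hat K)\le J(K)+\sum_{i=1}^m\min\Big\{10^6\kappa^{15}w_i^2,\ \ 10^3\kappa^7w_i\,g_i(K)\Big\}.$$

*(b) If some stabilizing $K$ satisfies $w_0+\theta(K)\le1/(220\kappa_K^6)$, then `PRICE` returns a gain, and $\kappa\le\kappa_K$.*

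A direction in which the comparator agrees with $K_0$ costs nothing, however poorly it is excited. In particular, a returned gain always satisfies $J(\hat K)\le J(K_0)$ on this event. The next two corollaries hold on the same event.

**Corollary 3.2 (Arbitrary excitation).** *Let*
$$\gamma_i=\|(U^\top(K^*-K_0))_i\|,\qquad R^*=\sum_i\min\{\gamma_i^2,w_i^2\},\qquad\kappa_*=\max\{\kappa_0,16\|P^*\|,\|M\|,b^2\}.$$
*If $w_0^2+R^*\le10^{-6}\kappa_*^{-13}$, then `PRICE` returns a gain with $J(\hat K)-J^*\le10^6\kappa_*^{15}R^*$.*

**Corollary 3.3 (Single-policy coverage).** *Let $K$ be stabilizing and put $\varepsilon=\beta\sqrt{mC_K/n}$. If $\varepsilon\le10^{-3}b^{-2}\kappa_K^{-8}$, then `PRICE` returns a gain with $J(\hat K)-J(K)\le6000\,\kappa_K^7\,\varepsilon$.*

Both rates are unavoidable. In the next statement, a learner is any possibly randomized map from datasets to gains, and the noise is standard Gaussian.

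**Theorem 3.4.**

*(a) Fix any deterministic $z_1,\dots,z_n$ and any $\bar\gamma_1,\dots,\bar\gamma_m\ge0$. There are a cost matrix and a finite family of systems, all with $\gamma_i\le\bar\gamma_i$ and $\kappa_*\le43\kappa_0^2$, with the following property. For every learner, on some system in the family its output $\tilde K$ satisfies, with probability at least $1/6$,*
$$J(\tilde K)-J^*\ge\frac1{128}\min\Big\{1,\ \sum_i\min\{\bar\gamma_i^2,d/D_i\}\Big\}.$$

*(b) If $C\ge4d$ and $n\ge dmC$, there is such a design and family with $\kappa_*\le43$ and $C_{K^*}\le C$ for which the lower bound is $\frac1{256}\sqrt{dmC/n}$.*

To compare the bounds, suppose that the system norms are bounded and $m=O(d)$. Suppose also that $\|\Lambda_{uu}\|=O(\lambda_{\min}(\Lambda_{xx}))$, so that the inputs carry no more energy than the states. Then $\kappa_0=O(1)$, $\beta^2=\widetilde O(d)$ and $w_i^2=\widetilde O(d/D_i)$. In this regime, Corollaries 3.2 and 3.3 match Theorem 3.4 up to logarithms.

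The two standard methods do not have this guarantee.

**Proposition 3.5.** *Let $d=1$, $m=2$, $M=I$ and $\Theta=(\frac12,\frac14,0)$, with Gaussian noise and a deterministic design satisfying $\Lambda=\operatorname{diag}(n,n,\sqrt n)$. Let $K_\varrho$ minimize the worst-case cost over*
$$\{\Theta':\|(\Theta'-\widehat\Theta)\Lambda^{1/2}\|\le\varrho\},\qquad 0\le\varrho=o(n^{1/4}).$$
*For large $n$, with probability at least $1/2$,*
$$J(K_\varrho)-J^*\ge\frac1{4(\varrho+5)^2\sqrt n}.$$
*For fixed $\delta$ and $b=1$, `PRICE` has excess cost $O(\log n/n)$ with probability at least $1-\delta$.*

The choice $\varrho=0$ is certainty equivalence, and $\varrho=\beta$ is robust control over the confidence ellipsoid. Results 3.2–3.5 are proved in Appendix B.

## 4 Analysis

This section proves Theorem 3.1 on the event (1). The proofs of the lemmas are in Appendix C. For a minimizer of (2), write
$$L=L_{\hat G},\qquad\hat F=\hat A+\hat B\hat G,\qquad\Pi=\hat G^\top S^\dagger\hat G,\qquad\Gamma=[0\ I_m]\bar ML+\hat B^\top\hat P\hat F.$$
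The certainty-equivalent gain would make $\Gamma$ vanish. Our program replaces that condition with a threshold on each row.

**Lemma 4.1.** *If (2) is feasible, it has a minimizer. At every minimizer, $\hat F$ is stable and*
$$\hat P=L^\top\bar ML+\Pi+\hat F^\top\hat P\hat F,\qquad\hat G=-S\Gamma,\qquad\Pi=\Gamma^\top S\Gamma=-\hat G^\top\Gamma .$$
*Moreover, with $\hat X=\sum_{t\ge0}\hat F^t(\hat F^t)^\top$, we have $\Gamma_i\hat X\Gamma_i^\top\le\alpha^2w_i^2$, with equality whenever $s_i>0$. In particular, $\|\Gamma_i\|\le\alpha w_i$.*

### 4.1 Stability analysis

Let $F=\bar A+\bar B\hat G$ be the true closed loop of $\hat K$. Although $\Delta_B$ may be large, the prices keep $\Delta_B\hat G$ small.

**Lemma 4.2.** *Suppose that `PRICE` returns at level $\kappa$. Then $\|\Gamma_i\|\ge\alpha w_i/\kappa$ whenever $s_i>0$, and*
$$\|W\hat G\|\le\kappa^2/\alpha,\qquad\|\hat G\|\le2\sqrt\kappa.$$
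*The matrix $F$ is stable, with*
$$\sum_{t\ge0}\|F^t\|^2\le4\kappa^2,\qquad\|F\|\le\sqrt{2\kappa},\qquad\max\{\|\hat PF\|,\|\hat P\hat F\|\}\le\kappa.$$

Program (2) minimizes a trace, whereas the stopping test uses an operator norm. The next lemma connects the two without a dimension factor.

**Lemma 4.3.** *Suppose that $K$ is stabilizing, $\kappa\ge4\|P_K\|$ and $w_0+\theta(K)\le1/(220\kappa^6)$. Then (2) is feasible at level $\kappa$, and $\hat P\preceq4P_K$.*

### 4.2 Bounding the cost difference

Suppose that the algorithm returns at level $\kappa$, and fix a stabilizing comparator $K$ with deviation $G$. Drive the true closed loops of $K$ and $\hat K$ with the same two-sided noise sequence. Let $(x,\hat x)$ be their jointly stationary states at time zero, and let a superscript $+$ denote time one. Define
$$y=x-\hat x,\qquad\eta=Gx-\hat G\hat x,\qquad\zeta=(y,\eta),\qquad h^2=\mathbb E[\zeta^\top\bar M\zeta].$$
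The model error enters through a linear map $\mathcal L$ and a matrix $\Xi$:
$$\mathcal L(V)=\hat PV+\sum_{t\ge0}(F^t)^\top\big(F^\top\hat PV+V^\top\hat P\hat F\big)F^{t+1},\qquad\Xi=\Delta_B^\top\hat P\hat F+\bar B^\top\mathcal L(\Delta_A).$$

**Lemma 4.4.** *We have $J(\hat K)-J(K)=-h^2+\mathcal E_1+\mathcal E_2$, where*
$$\mathcal E_1=-2\,\mathbb E\big[\eta^\top(\Gamma+\Xi)\hat x\big],\qquad \mathcal E_2=2\,\mathbb E\big[y^\top\hat G^\top\Xi\hat x\big]-2\,\mathbb E\big[(y^+-Fy)^\top\mathcal L(\Delta_B\hat G)\hat x\big].$$
*The map $\mathcal L$ increases operator and Frobenius norms by a factor of at most $9\kappa^3$, and $\|W^{-1}\Xi\|\le10\kappa^3$.*

This identity is exact, so $K$ need not be close to $\hat K$. Fix any set of directions $\mathcal I\subseteq[m]$, and put
$$R_1=\sum_{i\in\mathcal I}w_i^2,\qquad R_2=\sum_{i\notin\mathcal I}w_ig_i(K),\qquad q=\sum_{i\notin\mathcal I}w_i\|\hat G_i\|.$$

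**Lemma 4.5.** $\ \mathcal E_1\le8\kappa^{3/2}\alpha\sqrt{R_1}\,h+8\kappa\alpha R_2-\alpha q/\kappa$.

**Lemma 4.6.** $\ \mathcal E_2\le300\kappa^5\sqrt{R_1}\,h+150\kappa^{11/2}\sqrt{q/\alpha}\;h$.

The quantity $q$ depends on the learner's own gain and cannot appear in the final bound. The negative term in Lemma 4.5 removes it.

### 4.3 The proof of Theorem 3.1

Combine Lemmas 4.4–4.6, substitute $\alpha=110\kappa^6$ in the terms involving $R_1$ and $R_2$, and apply $ch-h^2/2\le c^2/2$ twice. This gives
$$J(\hat K)-J(K)\le\frac{1180^2}{2}\kappa^{15}R_1+880\kappa^7R_2+\Big(\frac{11250\,\kappa^{11}}{\alpha}-\frac\alpha\kappa\Big)q.$$
The last term is nonpositive because $\alpha^2=12100\kappa^{12}$. Hence the difference is at most $10^6\kappa^{15}R_1+10^3\kappa^7R_2$. Minimizing over $\mathcal I$ proves the inequality in (a), and stability follows from Lemma 4.2.

For (b), let $\kappa$ be the first level $\kappa_02^j$ that is at least $4\|P_K\|$. Then $\kappa\le\kappa_K$ and $12\kappa w_0\le1$. If the algorithm has not returned earlier, it reaches this level, where Lemma 4.3 gives $\|\hat P\|\le\kappa$. ∎

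## 5 Discussion

**Relation with previous work.** The data-informativity framework shows that stabilization does not require identification, and gives feasibility tests for robust design (van Waarde et al., 2020, 2022). Umenberger et al. (2019) minimize a bound on the worst-case cost over an ellipsoid. De Persis and Tesi (2021) and Zhao et al. (2025) study regularized programs for persistently exciting data, and Cohen et al. (2019) use a covariance-weighted relaxation for optimistic online control. Lee et al. (2026) give local minimax lower bounds for offline control under partial observation.

The partial-coverage bounds of Uehara and Sun (2022) include linearly parametrized dynamics, but concern bounded rewards and a generally intractable min–max problem. We expect that a bound of order $\sqrt{C_K/n}$ alone could also be obtained by reweighting the analysis of Dean et al. (2020). To our knowledge, the direction-wise minimum in Theorem 3.1, its matching lower bound and the separation in Proposition 3.5 are new.

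**Origins of the techniques.** Eliminating $s$ from (2) gives a weighted group-lasso penalty (Yuan and Lin, 2006) on the residual input signals. Group penalties have been used for actuator selection in known systems (Matni and Chandrasekaran, 2016). The quantity $R^*$ is an analogue of the ideal risk of Donoho and Johnstone (1994), and oracle inequalities that take the better of a slow and a fast rate are known in regression (Koltchinskii et al., 2011). Li et al. (2022) showed that the shape of the confidence set matters for pessimism in linear bandits. Neu and Okolo (2024) use a data-weighted penalty in linear MDPs to cancel the error that scales with the learner's own occupancy, and our cancellation of $q$ is of the same kind. Here we must also certify stability and control model errors that recirculate through the feedback loop.

**Computational and statistical efficiency.** `PRICE` reads the data once and solves $O(\log\|\Lambda\|)$ semidefinite programs with matrix blocks of size $O(d+m)$. Our analysis treats these programs as solved exactly. When $\Lambda\succeq cnI$, Corollary 3.2 gives the fast rate $\widetilde O(m(d+m)/n)$. We have not optimized the constants or the powers of $\kappa$. For fully excited data, the known bounds for certainty equivalence have milder dependence on the system norms and apply from a smaller sample size.

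**Data coverage assumptions.** Our guarantees need $w_0$ to be small, so the *states* must be excited. This follows from coverage of any one gain, since $X_K\succeq I$ implies $w_0^2\le\beta^2C_K/n$. No lower bound on the input excitations is required. Corollary 3.2 can apply even when $K^*$ is not covered, provided that it stays close to $K_0$ in the poorly excited directions.

**Possible extensions.** The upper bounds use the data only through (1), so they apply to any estimator with valid widths. Output feedback and singular process noise remain open. So do the sharp dependence on $\|P^*\|$ and the optimal dimension dependence when $m\gg d$.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
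- A. Cohen, T. Koren, and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.
- C. De Persis and P. Tesi. Low-complexity learning of linear quadratic regulators from noisy data. *Automatica*, 2021.
- S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu. On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*, 2020.
- D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- T. Fujinami, B. D. Lee, N. Matni, and G. Pappas. Domain randomization is sample efficient for linear quadratic control. *L4DC*, 2025.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- V. Koltchinskii, K. Lounici, and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
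- G. Li, C. Ma, and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*, 2022.
- H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- N. Matni and V. Chandrasekaran. Regularization for design. *IEEE Transactions on Automatic Control*, 2016.
- G. Neu and N. Okolo. Offline RL via feature-occupancy gradient ascent. arXiv preprint, 2024.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- J. Umenberger, M. Ferizbegovic, T. Schön, and H. Hjalmarsson. Robust exploration in linear quadratic reinforcement learning. *NeurIPS*, 2019.
- H. van Waarde, J. Eising, H. Trentelman, and M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 2020.
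- H. van Waarde, M. K. Camlibel, and M. Mesbahi. From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Transactions on Automatic Control*, 2022.
- A. Wagenmaker, M. Simchowitz, and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
- M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *JRSS B*, 2006.
- A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.
- F. Zhao, A. Chiuso, and F. Dörfler. Regularization for covariance parameterization of direct data-driven LQR control. *IEEE Control Systems Letters*, 2025.

# Appendix

## A Missing proofs of Section 2

**Proof of Lemma 2.2.** We have
$$(\widehat\Theta-\Theta)\Lambda^{1/2}=\Big(\sum_j\omega_jz_j^\top\Big)\Lambda^{-1/2}-\Theta\Lambda^{-1/2}.$$
The second term has norm at most $b$. For the first, apply Lemma D.3 to $\langle a,\omega_j\rangle$ for every $a$ in a $1/2$-net of the unit sphere, of size at most $5^d$. The operator norm is at most twice the maximum over the net. Since $2\log5\le4$, a union bound gives $\|(\widehat\Theta-\Theta)\Lambda^{1/2}\|\le\beta$ with probability at least $1-\delta$.

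Block multiplication shows that
$$\Lambda=T\operatorname{diag}(\Lambda_{xx},D_1,\dots,D_m)T^\top. \tag{3}$$
Therefore $\|\Delta_A\Lambda_{xx}^{1/2}\|\le\beta$ and $\|\Delta_B\operatorname{diag}(\sqrt{D_i})\|\le\beta$, which give the first two claims. The third follows from $\|\bar B\|\le b$ and $w_i\ge bw_0$. ∎

## B Missing proofs of Section 3

### B.1 Proof of Corollary 3.2

Let $G^*$ be the deviation of $K^*$, and let $\mathcal I=\{i:\gamma_i>w_i\}$. Define $K$ by setting the rows of $G^*$ outside $\mathcal I$ to zero. Then
$$\|K-K^*\|_F^2=\sum_{i\notin\mathcal I}\gamma_i^2\le R^*,\qquad \|B(K-K^*)\|\le\sqrt{\kappa_*R^*}\le\frac1{6\kappa_*}.$$
By Lemma D.1(b), $K$ is stabilizing and $\sum_t(F_K^t)^\top F_K^t\preceq2P^*$.

Since $\|M_{uu}+B^\top P^*B\|\le2\kappa_*^2$, Lemma D.2 gives $P_K-P^*\preceq4\kappa_*^2R^*P^*\preceq P^*$. Thus $\kappa_K\le\kappa_*$. Lemma D.1(a) now gives $\|X_K\|\le\kappa_*^2$, and taking the trace in Lemma D.2 yields
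$$J(K)-J^*\le2\kappa_*^4\sum_{i\notin\mathcal I}\gamma_i^2 .$$

We have $\|G^*\|\le\|K^*\|+\|K_0\|\le2\sqrt{\kappa_*}$, so Cauchy–Schwarz gives $\theta(K)\le2\sqrt{\kappa_*R^*}$. Consequently $w_0+\theta(K)\le3\cdot10^{-3}\kappa_*^{-6}$, and Theorem 3.1(b) applies. As $g_i(K)=0$ outside $\mathcal I$, part (a) gives
$$J(\hat K)-J(K)\le10^6\kappa_*^{15}\sum_{i\in\mathcal I}w_i^2.$$
Adding the last two displays proves the claim. ∎

### B.2 Proof of Corollary 3.3

Write $g_i=g_i(K)$. By (3),
$$C_K/n=\operatorname{tr}(\Lambda_{xx}^{-1}X_K)+\sum_ig_i^2/D_i. \tag{4}$$
Hence $\sqrt m\,w_0\le\varepsilon$ and $\beta\sum_ig_i/\sqrt{D_i}\le\varepsilon$. Since $\|G_i\|\le g_i$ and $\|G\|\le2\sqrt{\kappa_K}$,
$$w_0+\theta(K)\le2\varepsilon+bw_0\sqrt m\,\|G\|\le4b\sqrt{\kappa_K}\,\varepsilon\le\frac1{220\kappa_K^6}.$$
So the algorithm returns with $\kappa\le\kappa_K$.

In Theorem 3.1(a), use the second entry of the minimum when $\beta/\sqrt{D_i}\ge bw_0$, and the first otherwise. The total is at most
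$$2\cdot10^3\kappa_K^7\varepsilon+4\cdot10^6\kappa_K^{15}b^2\varepsilon^2\le6000\kappa_K^7\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 3.4

**The family.** We use Assouad's hypercube method. Put
$$\bar R=\sum_i\min\{\bar\gamma_i^2,d/D_i\},\qquad r_i^2=\frac{\min\{\bar\gamma_i^2,d/D_i\}}{16\max\{1,\bar R\}},\qquad r^2=\sum_ir_i^2=\frac{\min\{1,\bar R\}}{16}.$$
Take $\bar A=I/2$, and let $\bar B$ range over all matrices with entries $\bar B_{ki}=\pm r_i/\sqrt d$. Use the cost $2\kappa_0(\|x\|^2+\|u-K_0x\|^2)$. Then $I\preceq M\preceq4\kappa_0^2I$, and we may take $b=\sqrt{\kappa_0}$.

**The optimal gains.** Let $P=P^*/(2\kappa_0)$ and $N=(P^{-1}+\bar B\bar B^\top)^{-1}$. The Riccati equation and the optimal deviation are
$$P=I+N/4,\qquad G^*=-\tfrac12\bar B^\top N.$$
Comparison with $G=0$ gives $N\preceq P\preceq\frac43I$. Hence $\gamma_i\le\frac23r_i\le\bar\gamma_i$ and $\kappa_*\le43\kappa_0^2$.

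The Riccati equation also gives $\frac43I-N=\frac43(P-N)$, and the Woodbury identity gives $0\preceq P-N\preceq P\bar B\bar B^\top P$. Since $\|\bar B\|_F^2=r^2\le1/16$,
$$\big\|G^*+\tfrac23\bar B^\top\big\|_F\le\tfrac12\big(\tfrac43\big)^3r^3\le\tfrac2{27}r. \tag{5}$$

**Testing the signs.** Let $\tilde G$ be the learner's deviation. Estimate $\bar B$ by $\tilde B=-\frac32\tilde G^\top$, and guess each sign from the corresponding entry.

By (3), two systems that differ in one sign of column $i$ generate data laws with relative entropy at most $2D_ir_i^2/d\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under uniformly random signs, each guess is therefore wrong with probability at least $3/8$.

Let $\ell\in[0,r^2]$ be the sum of $r_i^2/d$ over the wrong guesses. Then $\mathbb E\ell\ge3r^2/8$, so $\ell\ge r^2/4$ with probability at least $1/6$. This remains true for some fixed choice of signs. On that event $\|\tilde B-\bar B\|_F\ge r/2$, and (5) gives
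$$\|\tilde G-G^*\|_F\ge r/3-2r/27\ge r/4.$$
Since $M_{uu}\succeq2I$, Lemma D.2 bounds the excess cost below by $r^2/8$. This proves (a).

**Single-policy coverage.** For (b), put $D=2\sqrt{ndm/C}\in[1,n]$. Choose a design with $\Lambda=\operatorname{diag}(nI_d,DI_m)$, which is possible because $n\ge d+m$. Then $K_0=0$. Take $\bar\gamma_i^2=d/D$.

The optimal closed loop is $P^{-1}N/2$, which has norm at most $2/3$. Thus $X_{K^*}\preceq2I$, and (4) gives
$$C_{K^*}\le2d+2nmd/D^2\le C.$$
Finally, $\bar R=md/D=\frac12\sqrt{dmC/n}\le1$, so (a) gives the claim. ∎

### B.4 Proof of Proposition 3.5

For a gain $k\in\mathbb R^2$, the worst-case cost is $(1+\|k\|^2)/(1-f(k)^2)$ if $f(k)<1$, and infinite otherwise, where
$$f(k)=|\widehat\Theta L_k|+\varrho\|\Lambda^{-1/2}L_k\|.$$
We have $\widehat\Theta\to\Theta$ in probability and $\varrho\|\Lambda^{-1/2}\|\to0$. So, with probability tending to one, $f(0)\le3/5$ and
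$$1/5\le\widehat\Theta L_k\le f(k)\le4/5\qquad\text{for all }\|k\|\le1.$$
On this event the cost at zero is below $2$, so the minimizer lies in the open unit ball, where the objective is smooth.

Let $\hat b_2$ be the last entry of $\widehat\Theta$. Differentiating the logarithm of the objective in $k_2$ gives
$$\frac{k_2}{1+\|k\|^2}+\frac{f}{1-f^2}(\hat b_2+\chi k_2)=0,\qquad\chi=\frac{\varrho\, n^{-1/2}}{\|\Lambda^{-1/2}L_k\|}\in[0,\varrho].$$
Hence $|k_2|\ge|\hat b_2|/(\varrho+5)$.

Now $\hat b_2\sim\mathcal N(0,(\sqrt n-1)/n)$, so the probability that $\hat b_2^2\ge1/(4\sqrt n)$ tends to a limit above $0.6$. As $K_2^*=0$, Lemma D.2 bounds the excess cost below by $k_2^2$, proving the first claim.

For `PRICE`, we have $K_0=0$ and $\gamma_2=0$. Thus $R^*\le w_1^2=O(\log n/n)$, and Corollary 3.2 applies for large $n$. ∎

## C Missing proofs of Section 4

### C.1 Proof of Lemma 4.1

Every feasible point satisfies $P\succeq I+K^\top K$ for $K=K_0+UG$. The sublevel sets of the objective are therefore compact in $(Y,Z,s)$, and a minimizer exists. Lemma D.1(a) shows that $\hat F$ is stable. For fixed $(G,s)$, the smallest feasible $P$ solves the constraint with equality, which proves the first identity.

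Parametrize $G=-SH$ with $H\in\mathbb R^{m\times d}$, so that $G^\top S^\dagger G=H^\top SH$. The solution $P$ of the equality is smooth in $(H,s)$ near the minimizer, including where some $s_i$ vanish. Differentiating this Lyapunov equation gives
$$\mathrm d\operatorname{tr}P=\operatorname{tr}\Big(\hat X\big[2\Gamma^\top\mathrm dG+\mathrm d(H^\top SH)\big]\Big).$$
The derivatives of the objective in $H_i$ and $s_i$ are therefore, respectively,
$$2s_i(H_i-\Gamma_i)\hat X\qquad\text{and}\qquad H_i\hat XH_i^\top-2\Gamma_i\hat XH_i^\top+\alpha^2w_i^2 .$$

If $s_i>0$, the first must vanish, so $H_i=\Gamma_i$. If $s_i=0$, we may choose $H_i=\Gamma_i$ without changing the solution. Thus $\hat G=-S\Gamma$, and the formulas for $\Pi$ follow.

The second derivative in the display now equals $\alpha^2w_i^2-\Gamma_i\hat X\Gamma_i^\top$. By optimality it is nonnegative, and it vanishes if $s_i>0$. The last claim follows from $\hat X\succeq I$. ∎

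### C.2 Proof of Lemma 4.2

Lemma D.1(a) gives $\|\hat X\|\le\kappa^2$. By Lemma 4.1, it follows that $\|\Gamma_i\|\ge\alpha w_i/\kappa$ whenever $s_i>0$.

Since $s_i\Gamma_i^\top\Gamma_i\preceq\Pi\preceq\hat P\preceq\kappa I$, we obtain $s_i\alpha^2w_i^2\le\kappa^3$ for every $i$. Therefore
$$\alpha^2\hat G^\top W^2\hat G=\sum_i(s_i\alpha^2w_i^2)\,s_i\Gamma_i^\top\Gamma_i\preceq\kappa^3\Pi\preceq\kappa^4I .$$
Also, $\hat K^\top\hat K\preceq\hat P$ and $\|K_0\|^2\le\kappa$, so $\|\hat G\|\le2\sqrt\kappa$.

By (1) and the loop condition,
$$\|F-\hat F\|\le w_0+\|W\hat G\|\le\frac1{12\kappa}+\frac{\kappa^2}{\alpha}\le\frac1{6\kappa}.$$
Lemma D.1(b) gives $2\hat P\succeq I+F^\top(2\hat P)F$. Applying Lemma D.1(a) to $(2\hat P,F)$ and to $(\hat P,\hat F)$ proves the remaining claims. ∎

### C.3 Proof of Lemma 4.3

Let $G$ be the deviation of $K$, and put $N=L_G^\top\bar ML_G\succeq I$ and $F'=\hat A+\hat BG$. By (1),
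$$\|F'-F_K\|\le w_0+\|WG\|\le w_0+\theta(K)\le1/(6\kappa).$$
Lemma D.1(b) shows that $F'$ is stable and $\sum_t(F'^t)^\top NF'^t\preceq2P_K$. In particular, (2) is feasible with this $G$ and any $s>0$.

Expanding the quadratic around $\hat G$ and dropping its positive semidefinite second-order term, we get
$$
\begin{aligned}
N+F'^\top\hat PF'&\succeq L^\top\bar ML+\hat F^\top\hat P\hat F+\Gamma^\top(G-\hat G)+(G-\hat G)^\top\Gamma\\
&=\hat P+\Pi+\Gamma^\top G+G^\top\Gamma,
\end{aligned}
$$
where the equality uses Lemma 4.1. For every unit vector $x$,
$$2|x^\top\Gamma^\top Gx|\le2\alpha\sum_iw_i|G_ix|\le2\alpha\theta(K)\le1.$$
Hence $\hat P\preceq I+N+F'^\top\hat PF'\preceq2N+F'^\top\hat PF'$. Iterating this inequality gives $\hat P\preceq4P_K$. ∎

### C.4 Proof of Lemma 4.4

Let $P$ be the true value matrix of $\hat K$ for the penalized cost, and let $\Gamma^\circ$ be the corresponding analogue of $\Gamma$:
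$$P=L^\top\bar ML+\Pi+F^\top PF,\qquad\Gamma^\circ=[0\ I_m]\bar ML+\bar B^\top PF.$$

Write $\Delta=F-\hat F=\Delta_A+\Delta_B\hat G$. Subtracting the equation for $\hat P$ gives
$$P-\hat P=F^\top(P-\hat P)F+F^\top\hat P\Delta+\Delta^\top\hat P\hat F.$$
It follows that $PF-\hat P\hat F=(P-\hat P)F+\hat P\Delta=\mathcal L(\Delta)$. Hence
$$\Gamma^\circ-\Gamma=\Delta_B^\top\hat P\hat F+\bar B^\top\mathcal L(\Delta)=\Xi+\bar B^\top\mathcal L(\Delta_B\hat G). \tag{6}$$

Since $(x,Gx)=L\hat x+\zeta$, expanding the cost gives
$$J(K)-J(\hat K)=h^2+2\,\mathbb E[\zeta^\top\bar ML\hat x]. \tag{7}$$
The new noise cancels in $y^+=[\bar A\ \bar B]\zeta$, while $\hat x^+=F\hat x+\omega$ with $\omega$ centered and independent of $\zeta$. Stationarity therefore implies
$$\mathbb E[y^\top P\hat x]=\mathbb E\big[\zeta^\top[\bar A\ \bar B]^\top PF\hat x\big].$$

Put $N=\bar ML+[\bar A\ \bar B]^\top PF$. Then $L^\top N=P-\Pi$, and the bottom block of $N$ is $\Gamma^\circ$. Using $\zeta=Ly+(0,\eta-\hat Gy)$ and then $\Pi=-\hat G^\top\Gamma$, we find
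$$
\begin{aligned}
\mathbb E[\zeta^\top\bar ML\hat x]&=\mathbb E[\zeta^\top N\hat x-y^\top P\hat x]\\
&=\mathbb E[-y^\top\Pi\hat x+(\eta-\hat Gy)^\top\Gamma^\circ\hat x]\\
&=\mathbb E[\eta^\top\Gamma\hat x+(\eta-\hat Gy)^\top(\Gamma^\circ-\Gamma)\hat x].
\end{aligned}
$$
Substitute (6), use $\bar B(\eta-\hat Gy)=y^+-Fy$, and insert the result in (7). This is the claimed identity.

By Lemma 4.2 and Cauchy–Schwarz, the norm of $\mathcal L$, in either matrix norm, is at most
$$\kappa+2\kappa\sum_t\|F^t\|\|F^{t+1}\|\le9\kappa^3.$$
Finally, (1) gives $\|W^{-1}\Xi\|\le\kappa+w_0^{-1}\cdot9\kappa^3w_0\le10\kappa^3$. ∎

### C.5 Proof of Lemma 4.5

We first record some bounds that are also used in the next proof. As $M\succeq I$, we have $h^2\ge|y|_2^2+|K_0y+U\eta|_2^2$. Together with $1+\|K_0\|^2\le\kappa$, stationarity and Lemma 4.2, this gives
$$|y|_2\le h,\qquad|\eta|_2\le\sqrt\kappa\,h,\qquad|y^+-Fy|_2\le3\sqrt\kappa\,h. \tag{8}$$
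The covariance of $\hat x$ lies between $I$ and $4\kappa^2I$. So, for every matrix $V$,
$$\|V\|_F\le|V\hat x|_2\le2\kappa\|V\|_F. \tag{9}$$

Since $\|\Gamma_i\|\le\alpha w_i$ and $\|\Xi_i\|\le10\kappa^3w_i\le\alpha w_i$, we have $|(\Gamma_i+\Xi_i)\hat x|_2\le4\kappa\alpha w_i$. By Cauchy–Schwarz and (8), the coordinates in $\mathcal I$ contribute at most $8\kappa^{3/2}\alpha\sqrt{R_1}\,h$ to $\mathcal E_1$.

For $i\notin\mathcal I$, split $\eta_i=G_ix-\hat G_i\hat x$. Since $|G_ix|_2=g_i(K)$, the first part contributes at most $8\kappa\alpha w_ig_i(K)$.

The second part vanishes if $s_i=0$. Otherwise, because $\hat G_i=-s_i\Gamma_i$, it contributes
$$2\,\mathbb E\big[(\hat G_i\hat x)\,(\Gamma_i+\Xi_i)\hat x\big]\le-2|\hat G_i\hat x|_2\big(|\Gamma_i\hat x|_2-|\Xi_i\hat x|_2\big).$$
By Lemma 4.2 and (9),
$$|\Gamma_i\hat x|_2\ge\alpha w_i/\kappa,\qquad|\Xi_i\hat x|_2\le20\kappa^4w_i\le\alpha w_i/(2\kappa).$$
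The contribution is therefore at most $-\alpha w_i\|\hat G_i\|/\kappa$. Summing over the coordinates completes the proof. ∎

### C.6 Proof of Lemma 4.6

Let $V\in\mathbb R^{d\times m}$ satisfy $\|VW^{-1}\|\le1$, so that its $i$th column has norm at most $w_i$. Split $\hat G=G'+G''$ into its rows inside and outside $\mathcal I$. Lemma 4.2 gives
$$\|VG'\|_F\le2\sqrt{\kappa R_1},\qquad\|VG''\|\le\|W\hat G\|\le\kappa^2/\alpha.$$
Writing $VG''$ as a sum of rank-one matrices gives $\|VG''\|_*\le q$. Since $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$, we conclude that
$$\|V\hat G\|_F\le\psi:=2\sqrt{\kappa R_1}+\kappa\sqrt{q/\alpha}.$$

Apply this with $V=\Delta_B$ and with $V=\Xi^\top/(10\kappa^3)$. By (8), (9) and the bound on $\mathcal L$,
$$\mathcal E_2\le2h\cdot2\kappa\cdot10\kappa^3\psi+2\cdot3\sqrt\kappa\,h\cdot2\kappa\cdot9\kappa^3\psi\le150\kappa^{9/2}h\psi .$$
Substituting the value of $\psi$ proves the lemma. ∎

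## D Auxiliary lemmas

**Lemma D.1.** *Suppose that $0\preceq P\preceq\kappa I$, $N\succeq I$ and $P\succeq N+F^\top PF$.*

*(a) The matrix $F$ is stable, $\|F\|\le\sqrt\kappa$, $\|PF\|\le\kappa$ and $\sum_{t\ge0}\|F^t\|^2\le\kappa^2$.*

*(b) If $\|F'-F\|\le1/(6\kappa)$, then $2P\succeq N+F'^\top(2P)F'$. In particular, $F'$ is stable and $\sum_t(F'^t)^\top NF'^t\preceq2P$.*

*Proof.* We have $P\succeq I$ and $F^\top PF\preceq(1-1/\kappa)P$. Hence $\|F^t\|^2\le\kappa(1-1/\kappa)^t$ and $\|PF\|\le\|P^{1/2}\|\|P^{1/2}F\|\le\kappa$. This proves (a).

For (b), put $\Delta=F'-F$. Then
$$\|F'^\top PF'-F^\top PF\|\le2\kappa\|\Delta\|+\kappa\|\Delta\|^2\le\tfrac12.$$
So $P\succeq N/2+F'^\top PF'$. The remaining claims follow from (a) and by iterating this inequality. ∎

**Lemma D.2.** *Every stabilizing $K$ satisfies*
$$P_K-P^*=\sum_{t\ge0}(F_K^t)^\top(K-K^*)^\top(M_{uu}+B^\top P^*B)(K-K^*)F_K^t.$$
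*Consequently, $J(K)-J^*\ge\lambda_{\min}(M_{uu})\|K-K^*\|_F^2$ for every gain $K$.*

*Proof.* Completing the square in the Riccati equation gives
$$L_K^\top ML_K+F_K^\top P^*F_K=P^*+(K-K^*)^\top(M_{uu}+B^\top P^*B)(K-K^*).$$
Subtract this from the equation for $P_K$ and iterate. For the inequality, take the trace and keep the term $t=0$. It is trivial for gains that are not stabilizing. ∎

**Lemma D.3 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $(\mathcal F_j)$ be a filtration. Let $z_j$ be $\mathcal F_{j-1}$-measurable, and let $\xi_j$ be real, $\mathcal F_j$-measurable, and centered and $\sigma$-sub-Gaussian given $\mathcal F_{j-1}$. With $\Lambda=I+\sum_{j\le n}z_jz_j^\top$, with probability at least $1-\delta$,*
$$\Big\|\Lambda^{-1/2}\sum_{j\le n}\xi_jz_j\Big\|^2\le\sigma^2\big(\log\det\Lambda+2\log(1/\delta)\big).$$
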